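# A short proof of the joint limit theorem for sum-of-powers and supremum statistics

Claude

*Autonomous unpublished manuscript*

## Summary

The adaptive two-sample test of Xu et al. (2016) is calibrated by a three-part theorem. Under the null hypothesis, finitely many sum-of-powers statistics are asymptotically jointly normal, the supremum statistic has an extreme value limit, and the two kinds of statistic are asymptotically independent. We give a short proof in which all three conclusions come from one linear differential equation. The proof uses no blocking or inclusion–exclusion, and quotes no limit theorem for dependent variables. We assume geometric strong mixing across coordinates, variances bounded away from zero and infinity, correlations bounded away from ±1, comparable sample sizes and nondegenerate power sums, as in the original theorem. The original sub-Gaussian tails are relaxed to uniformly subexponential tails, and $\log p=o(n^{1/4})$ to $\log p=o(n^{1/3})$, where $p$ is the dimension and $n$ the sample size.

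*Some key words*: Asymptotic independence; Extreme value distribution; Stein's method; Strong mixing; Sum-of-powers test.

## 1. Introduction

Tests for the equality of two high-dimensional means are often built from a sum or a maximum over coordinates. Sums respond to many small differences and maxima to a few large ones. Xu et al. (2016) combined several sums of powers with a maximum, and their Theorem 1 supplies the joint null distribution needed to calibrate the combination. That theorem contains a central limit theorem, an extreme value theorem and an independence statement, all for a nonstationary mixing array.

In this paper we prove the three statements together. Let $S=\sum_j\xi_j$ be a linear combination of the standardized power sums, and let $N=\sum_jI_j$ count the coordinates that exceed a high threshold. Consider

$$
f(\tau)=E\Big\{\prod_{j=1}^p e^{\mathrm i\tau\xi_j}(1-\tau I_j)\Big\}\qquad(0\le\tau\le1). \tag{1}
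$$

Then $f(0)=1$, and $f(1)=E\{e^{\mathrm iS}1(N=0)\}$ determines the joint law that we want. A local expansion shows that $f'(\tau)$ is close to $-\{\tau\operatorname{var}(S)+E(N)\}f(\tau)$. Integration gives the product of a normal characteristic function and a Poisson probability, and this product contains both marginal limits and their independence.

Every factor in (1) has modulus at most one, so exceedances are needed only singly and in pairs. A pair is handled through the sum and the difference of its two coordinates, so all tail estimates are one-dimensional. Apart from basic facts about weak convergence, we quote only Davydov's covariance inequality and the Berry–Esseen inequality for independent summands. No result of Xu et al. (2016) is used.

Section 2 reviews earlier arguments and § 3 states the results. The Appendix contains all the proofs.

## 2. Some existing approaches

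Chow & Teugels (1979) studied the sum and the maximum of independent variables through a transform of the type $E\{e^{\mathrm iS}1(N=0)\}$. Anderson & Turkman (1991) and Hsing (1995) established asymptotic independence for strongly mixing stationary sequences. Hsing's theorem takes the asymptotic normality of the sum as a hypothesis.

Xu et al. (2016) refer to Hsing (1995) for independence, and adopt the conditions of Cai et al. (2014) for the limit of the maximum. Their proof is in supplementary material that we have not consulted; Feng et al. (2024) describe their result as based on Hsing's. He et al. (2021) obtained related results for $U$-statistics, and Feng et al. (2024) treated Gaussian vectors without a mixing assumption. Joint limits of even power sums and a maximum have recently been derived for independent component models (Zhao et al., 2026a) and elliptical models (Zhao et al., 2026b).

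Shi (2026) isolated the argument common to many recent proofs. Bonferroni's inequalities reduce the problem to intersections of $k$ exceedance events, for every fixed $k$. For each intersection one constructs a proxy for the sum that is exactly independent of it, and then bounds the errors summed over all intersections. A central limit theorem for the sum is a separate input, and the limit of the maximum comes from the binomial moments of $N$ of all orders. Equation (1) replaces all of these steps.

*Remark* 1. The two halves of (1) are classical. With $I_j=0$, the calculation is the differential equation method of Stein (1972) and Tikhomirov (1980). With $\xi_j=0$, it is the interpolation used by Janson (1998) for Suen's inequality, and the error terms resemble those of the Chen–Stein method (Chen, 1975; Arratia et al., 1989). Mixed normal and Poisson approximation by Stein's method was developed for functionals of Poisson processes by Bourguin & Peccati (2014). Our contribution is to run the two interpolations simultaneously for a mixing array, and to deduce the whole theorem from the resulting bound.

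## 3. Main results

### 3·1. *Test statistics*

For $k=1,2$, let $X_{k1},\ldots,X_{kn_k}$ be independent and identically distributed $p$-vectors with mean $\mu_k$ and covariance matrix $\Sigma_k=(\sigma_{k,jl})$. The two samples are independent, and the null hypothesis is $H_0:\mu_1=\mu_2$. Put $n=n_1+n_2-2$. Throughout, $n,p\to\infty$ and $n_1/(n_1+n_2)$ tends to a limit in $(0,1)$.

With superscripts denoting coordinates, define

$$
\Delta_j=\bar X_1^{(j)}-\bar X_2^{(j)},\qquad v_j=\frac{\sigma_{1,jj}}{n_1}+\frac{\sigma_{2,jj}}{n_2},\qquad Z_j=\Delta_j/v_j^{1/2}.
$$

For a positive integer $\gamma$, let $L(\gamma)=\sum_{j=1}^p\Delta_j^\gamma$, with exact null mean $\mu(\gamma)$ and variance $\sigma^2(\gamma)$. The normalized statistics are

$$
T_\gamma=\frac{L(\gamma)-\mu(\gamma)}{\sigma(\gamma)},\qquad T_\infty=\max_{1\le j\le p}Z_j^2-a_p,\qquad a_p=2\log p-\log\log p .
$$

When $\Sigma_1=\Sigma_2$, $T_\infty$ is the statistic $n_1n_2L(\infty)/(n_1+n_2)-a_p$ of Xu et al. (2016). As in their theorem, population quantities are used in the normalizations.

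### 3·2. *Asymptotic theory*

For a finite sequence of random vectors, the mixing coefficient $\alpha(s)$ is the supremum of $|\operatorname{pr}(\mathcal E_1\cap\mathcal E_2)-\operatorname{pr}(\mathcal E_1)\operatorname{pr}(\mathcal E_2)|$ over all $t$, all events $\mathcal E_1$ determined by the terms with index at most $t$, and all events $\mathcal E_2$ determined by those with index at least $t+s$.

The following conditions are imposed for $k=1,2$, with constants that do not depend on $n$ or $p$.

*Condition* 1 (Covariance assumption). For some $B>0$ and $\eta\in(0,1)$, we have $B^{-1}\le\sigma_{k,jj}\le B$ for all $j$, and $|\sigma_{k,jl}|\le(1-\eta)(\sigma_{k,jj}\sigma_{k,ll})^{1/2}$ for all $j\ne l$.

*Condition* 2 (Mixing assumption). The sequence of columns $(X_{k1}^{(j)},\ldots,X_{kn_k}^{(j)})$ $(j=1,\ldots,p)$ has mixing coefficients $\alpha_k(s)\le M\delta^s$, for some $M>0$ and $\delta\in(0,1)$.

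*Condition* 3 (Moment assumption). We have $\log p=o(n^{1/3})$ and, for some $c_0,M>0$, $E\{\exp(c_0|X_{k1}^{(j)}-\mu_k^{(j)}|)\}\le M$ for all $j$.

*Remark* 2. Conditions 1–3 of Xu et al. (2016) imply ours, because their eigenvalue bounds imply the variance bounds and their sub-Gaussian moment bound implies the exponential one. Their moment bound must be read as uniform in $n$ and $p$. Otherwise one could take independent entries equal to $\pm np$ with probability $(np)^{-2}/2$ each and zero otherwise, and all the data would vanish with probability tending to one.

The first proposition deals with the dependence between coordinates. Write $\|\cdot\|_q$ for the $L_q$-norm of a random variable.

**Proposition 1.** *Let $(\xi_j,I_j)$ $(j=1,\ldots,p)$ have mixing coefficients $\alpha(\cdot)$, where $\xi_j$ is real and $I_j\in\{0,1\}$. Suppose that*

$$
E(\xi_j)=0,\qquad \|\xi_j\|_4\le Kp^{-1/2},\qquad E(I_j)\le Kp^{-1}.
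$$

*Put $S=\sum_j\xi_j$ and $N=\sum_jI_j$. Then, for every integer $m\ge1$,*

$$
\big|E\{e^{\mathrm iS}1(N=0)\}-\exp\{-\operatorname{var}(S)/2-E(N)\}\big|\le C\varepsilon,
$$

*where $C$ depends only on $K$, and*

$$
\varepsilon=m^2p^{-1/4}+p\,\alpha(m)^{1/2}+\sum_{0<|j-l|\le2m}E(I_jI_l).
$$

The other two propositions concern only sums of independent variables. Proposition 2 is a form of Cramér's moderate deviation theorem (Petrov, 1975, Ch. VIII); we include the classical proof because uniformity is needed. Let $\Phi$ be the standard normal distribution function.

**Proposition 2.** *Fix $c,K>0$. Let $W=\zeta_1+\cdots+\zeta_r$ have independent centred summands, with $\operatorname{var}(W)=1$ and $E\{\exp(2cr^{1/2}|\zeta_b|)\}\le K$ for all $b$. Let $w=w_r\ge1$ satisfy $w=o(r^{1/6})$. Then, as $r\to\infty$ and uniformly over all such $W$,*

$$
E(e^{|W|})=O(1),\qquad \operatorname{pr}(|W|>w)=2\{1-\Phi(w)\}\{1+o(1)\}.
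$$

**Proposition 3.** *Fix $x\in\mathbb R$ and put $u=(a_p+x)^{1/2}$. Under Conditions 1 and 3 and $H_0$, the following hold uniformly in $j$ and $l$:*

(a) *$\|Z_j\|_q=O(1)$ for each fixed $q\ge1$;*

(b) *$p\operatorname{pr}(|Z_j|>u)\to\pi^{-1/2}e^{-x/2}$;*

(c) *$\operatorname{pr}(|Z_j|>u,\,|Z_l|>u)=O(p^{-1-\eta/2})$ for $j\ne l$;*

(d) *$\operatorname{cov}(Z_j^s,Z_l^t)=O(n^{-1/2})$ for fixed positive integers $s$ and $t$ with $s+t$ odd.*

We can now state the theorem. Let $\Gamma'$ be a fixed finite set of positive integers, let $T=(T_\gamma)_{\gamma\in\Gamma'}$, and let $\mathcal R_n=(\rho_{st})$ be its correlation matrix. Write $\Phi_{\mathcal R}$ for the centred normal distribution function with covariance matrix $\mathcal R$, and put $G(x)=\exp(-\pi^{-1/2}e^{-x/2})$. Inequalities between vectors are componentwise.

**Theorem 1.** *Suppose that $\liminf\sigma^2(\gamma)/(pn^{-\gamma})>0$ for each $\gamma\in\Gamma'$. Under Conditions 1–3 and $H_0$:*

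(i) *$\sup_y|\operatorname{pr}(T\le y)-\Phi_{\mathcal R_n}(y)|\to0$, and $\rho_{st}\to0$ when $s+t$ is odd;*

(ii) *$\operatorname{pr}(T_\infty\le x)\to G(x)$ for every $x\in\mathbb R$;*

(iii) *$T$ and $T_\infty$ are asymptotically independent, and*

$$
\sup_{x,y}\big|\operatorname{pr}(T\le y,\,T_\infty\le x)-\Phi_{\mathcal R_n}(y)G(x)\big|\to0. \tag{2}
$$

The conditions do not force $\mathcal R_n$ to converge. Whenever it has a limit $\mathcal R$, singular or not, part (i) gives weak convergence of $T$ to the normal law with covariance matrix $\mathcal R$. By Remark 2, the result contains Theorem 1 of Xu et al. (2016), together with the extension to unequal covariance matrices in their Remark 5. In particular, the odd powers, the even powers and the supremum form three asymptotically independent groups, as their $p$-value calculation requires.

## Appendix

### A·1. *Two standard inequalities*

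Suppose that $U$ and $V$ are measurable with respect to two $\sigma$-algebras whose mixing coefficient is $\alpha$. Davydov's inequality (Davydov, 1968; Doukhan, 1994, § 1.2.2), with exponents $(4,4)$ and $(2,\infty)$, states that

$$
|\operatorname{cov}(U,V)|\le C\alpha^{1/2}\min\big(\|U\|_4\|V\|_4,\ \|U\|_2\|V\|_\infty\big), \tag{A1}
$$

where $C$ is an absolute constant. Separating real and imaginary parts extends this to complex variables, with $\operatorname{cov}(U,V)=E(UV)-E(U)E(V)$.

The Berry–Esseen inequality (Petrov, 1975, Ch. V) applies to a sum of independent variables with total variance $V>0$ and centred absolute third moments summing to $\beta$. It states that the distribution function of the standardized sum is uniformly within $C\beta V^{-3/2}$ of $\Phi$.

### A·2. *Proof of Proposition 1*

Constants $C$ depend only on $K$, and all bounds are uniform in $\tau\in[0,1]$. The difference to be bounded is at most 2, so we may assume that $m\le p^{1/4}$.

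Put $h_l=e^{\mathrm i\tau\xi_l}(1-\tau I_l)$ and $H=\prod_lh_l$, so that $f(\tau)=E(H)$. Since $|h_l|\le1$ and $|h_l-1|\le|\xi_l|+I_l$, deleting the factor $h_l$ from a product of these factors changes it by at most $|\xi_l|+I_l$. We call this the deletion bound. Differentiating under the expectation gives

$$
f'(\tau)=\sum_jE(D_j),\qquad D_j=\mathrm i\xi_jH-I_je^{\mathrm i\tau\xi_j}\prod_{l\ne j}h_l ;
$$

this is justified by $|D_j|\le|\xi_j|+1$.

*Step* 1: *a pointwise expansion.* With all indices restricted to $\{1,\ldots,p\}$, define

$$
U_j=\prod_{|l-j|>m}h_l,\qquad V_j=\prod_{|l-j|>2m}h_l,
$$

$$
S_j=\sum_{|l-j|\le m}\xi_l,\qquad A_j=\sum_{|l-j|\le2m}|\xi_l|,\qquad N_j=\sum_{|l-j|\le2m}I_l,
$$

and put $Y_j=\tau\xi_jS_j+I_j$. We claim that

$$
D_j=\mathrm i\xi_jU_j-Y_jV_j+R_j,\qquad |R_j|\le2A_j^3+4A_jN_j+I_j(N_j-1). \tag{A2}
$$

If $N_j=0$, then $I_j=0$ and $H=e^{\mathrm i\tau S_j}U_j$, so

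$$
R_j=\mathrm i\xi_j\big(e^{\mathrm i\tau S_j}-1-\mathrm i\tau S_j\big)U_j+\tau\xi_jS_j(V_j-U_j).
$$

Taylor's theorem and the deletion bound give $|R_j|\le A_j^3/2+A_j^3$. If $N_j\ge1$, write instead

$$
R_j=\mathrm i\xi_j(H-U_j)+\tau\xi_jS_jV_j+I_j\Big(V_j-e^{\mathrm i\tau\xi_j}\prod_{l\ne j}h_l\Big).
$$

The three terms have moduli at most $2A_j$, $A_j^2$ and $I_j(A_j+N_j-1)$, the last by the deletion bound. Since $3A_j+A_j^2\le4A_j+A_j^3$ and $N_j\ge1$, this proves (A2).

Minkowski's inequality gives $\|A_j\|_4\le Cmp^{-1/2}$ and $\|N_j\|_{4/3}\le Cmp^{-3/4}$. Hence, by Hölder's inequality and $m\le p^{1/4}$,

$$
\sum_jE|R_j|\le C\big(m^3p^{-1/2}+m^2p^{-1/4}\big)+\sum_{0<|j-l|\le2m}E(I_jI_l)\le C\varepsilon. \tag{A3}
$$

*Step* 2: *taking expectations.* Let $Y$ be centred and determined by the pairs $(\xi_l,I_l)$ in an interval of indices. Let $P$ and $Q$ have modulus at most one and be determined by the pairs at least $m$ places to the left and to the right of that interval, respectively. By (A1),

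$$
|E(PYQ)|=|\operatorname{cov}(P,YQ)+E(P)\operatorname{cov}(Y,Q)|\le C\alpha(m)^{1/2}\|Y\|_2 .
$$

Each of $U_j$ and $V_j$ is a product of a left and a right factor, and $\|\xi_j\|_2+\|Y_j\|_2\le C$. Taking $Y=\xi_j$ and then $Y=Y_j-E(Y_j)$, we obtain

$$
|E(\xi_jU_j)|+|E(Y_jV_j)-E(Y_j)E(V_j)|\le C\alpha(m)^{1/2}. \tag{A4}
$$

Next, $|E(Y_j)|\le Cm/p$, while the deletion bound gives $|E(V_j)-f(\tau)|\le E(A_j+N_j)\le Cmp^{-1/2}$. Thus

$$
\sum_j|E(Y_j)|\,|E(V_j)-f(\tau)|\le Cm^2p^{-1/2}. \tag{A5}
$$

Finally, by (A1),

$$
\Big|\sum_jE(Y_j)-\tau\operatorname{var}(S)-E(N)\Big|\le\sum_{|j-l|>m}|E(\xi_j\xi_l)|\le Cp\,\alpha(m)^{1/2}. \tag{A6}
$$

*Step* 3: *integration.* Put $g(\tau)=\tau^2\operatorname{var}(S)/2+\tau E(N)$. Since $|f|\le1$, (A2)–(A6) give $|f'+g'f|\le C\varepsilon$. The function $g$ is nondecreasing and $f(0)=1$, so

$$
\big|f(1)-e^{-g(1)}\big|=\Big|\int_0^1e^{g(\tau)-g(1)}\{f'(\tau)+g'(\tau)f(\tau)\}\,\mathrm d\tau\Big|\le C\varepsilon. \qquad\square
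$$

### A·3. *Proof of Proposition 2*

For $|\theta|\le cr^{1/2}$, let $\psi(\theta)=\log E(e^{\theta W})$, and let $E_\theta$ denote expectation under the law with density $e^{\theta W-\psi(\theta)}$. The summands remain independent under this law. As $E(e^{\theta\zeta_b})\ge1$,

$$
E_\theta|\zeta_b|^3\le E\{|\zeta_b|^3\exp(cr^{1/2}|\zeta_b|)\}=O(r^{-3/2}).
$$

Their centred absolute third moments therefore sum to $O(r^{-1/2})$, and this sum bounds $|\psi'''(\theta)|$. Taylor's theorem yields

$$
\psi(\theta)=\theta^2/2+O(|\theta|^3r^{-1/2}),\quad \psi'(\theta)=\theta+O(\theta^2r^{-1/2}),\quad \psi''(\theta)=1+O(|\theta|r^{-1/2}).
$$

Taking $\theta=\pm1$ shows that $E(e^{|W|})=O(1)$.

Now take $\theta=w$. Under the tilted law, $W$ has mean $\psi'(w)$ and variance $\psi''(w)$. By the Berry–Esseen inequality, the tilted distribution function $F$ of $W-w$ satisfies $\sup|F-\Phi|=O(w^2r^{-1/2})$. Undoing the tilt gives

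$$
\operatorname{pr}(W>w)=e^{\psi(w)-w^2}\int_{(0,\infty)}e^{-wz}\,\mathrm dF(z).
$$

By integration by parts, replacing $F$ with $\Phi$ changes the integral by at most $2\sup|F-\Phi|$. The new integral equals $e^{w^2/2}\{1-\Phi(w)\}$, which is at least a positive constant times $1/w$. Hence

$$
\operatorname{pr}(W>w)=e^{\psi(w)-w^2/2}\{1-\Phi(w)\}\{1+O(w^3r^{-1/2})\}=\{1-\Phi(w)\}\{1+o(1)\}.
$$

The same argument applies to $-W$. $\square$

### A·4. *Proof of Proposition 3*

Under $H_0$, $Z_j$ is the sum of the $r=n_1+n_2$ independent centred variables $\pm(X_{ki}^{(j)}-\mu_k^{(j)})/(n_kv_j^{1/2})$. By Condition 1, $n_kv_j^{1/2}$ is of exact order $r^{1/2}$. Condition 3 then shows that Proposition 2 applies to $Z_j$, with constants independent of $j$, and that $u=o(r^{1/6})$. This gives (a), and (b) follows from

$$
2\{1-\Phi(u)\}\sim(2/\pi)^{1/2}u^{-1}e^{-u^2/2}\sim p^{-1}\pi^{-1/2}e^{-x/2}.
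$$

For (c), Condition 1 and the Cauchy–Schwarz inequality give $|\operatorname{cov}(Z_j,Z_l)|\le1-\eta$. The variances of $Z_j\pm Z_l$ thus lie in $[2\eta,4-2\eta]$, and Proposition 2 applies, with adjusted constants, to their standardized versions $W_\pm$. If $|Z_j|$ and $|Z_l|$ both exceed $u$, then one of $|Z_j\pm Z_l|$ exceeds $2u$, so one of $|W_\pm|$ exceeds $w=u(1-\eta/2)^{-1/2}$. This has probability $O(e^{-w^2/2})$. Since $(1-\eta/2)^{-1}>1+\eta/2$, we have $w^2/2\ge(1+\eta/2)\log p$ for large $p$, which proves (c).

For (d), let $s,t\ge0$ have an odd sum, and expand $Z_j^sZ_l^t$ into products of $s+t$ summands. By Hölder's inequality, each product has expectation $O(n^{-(s+t)/2})$. The expectation is zero if some observation occurs exactly once. Each remaining product involves at most $(s+t-1)/2$ observations, so there are $O(n^{(s+t-1)/2})$ of them. Hence $E(Z_j^sZ_l^t)=O(n^{-1/2})$. In particular every odd moment is $O(n^{-1/2})$, so (a) gives $E(Z_j^s)E(Z_l^t)=O(n^{-1/2})$ as well. $\square$

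### A·5. *Proof of Theorem 1*

The mixing coefficients of $(Z_j)$ satisfy $\alpha(s)\le\alpha_1(s)+\alpha_2(s)$. This is standard (Bradley, 2005, § 5), and can be seen as follows. Let $\mathcal E_1$ and $\mathcal E_2$ be events as in the definition of $\alpha(s)$, and let $\mathcal G$ be generated by the second sample. Then

$$
\operatorname{cov}(1_{\mathcal E_1},1_{\mathcal E_2})=E\{\operatorname{cov}(1_{\mathcal E_1},1_{\mathcal E_2}\mid\mathcal G)\}+\operatorname{cov}\{\operatorname{pr}(\mathcal E_1\mid\mathcal G),\operatorname{pr}(\mathcal E_2\mid\mathcal G)\}.
$$

By independence of the samples, the first term has modulus at most $\alpha_1(s)$. The two conditional probabilities are $[0,1]$-valued functions of columns of the second sample at least $s$ places apart. Writing each as the integral of the indicators of its level sets bounds the second term by $\alpha_2(s)$.

Take $m=\lceil4\log p/\log(1/\delta)\rceil$. Then $m=O(\log p)$ and $p\,\alpha(m)^{1/2}=O(p^{-1})$. By the assumed lower bound on $\sigma^2(\gamma)$,

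$$
T_\gamma=\sum_jb_{\gamma j}\{Z_j^\gamma-E(Z_j^\gamma)\},\qquad b_{\gamma j}=v_j^{\gamma/2}/\sigma(\gamma)=O(p^{-1/2}),
$$

uniformly in $j$. Fix $x\in\mathbb R$ and a real vector $\theta=(\theta_\gamma)_{\gamma\in\Gamma'}$, and set

$$
\xi_j=\sum_{\gamma\in\Gamma'}\theta_\gamma b_{\gamma j}\{Z_j^\gamma-E(Z_j^\gamma)\},\qquad I_j=1(Z_j^2>a_p+x).
$$

Then $S=\theta^{\mathrm T}T$ and $\{N=0\}=\{T_\infty\le x\}$. Parts (a) and (b) of Proposition 3 verify the hypotheses of Proposition 1 and give $e^{-E(N)}\to G(x)$. Part (c) gives $\varepsilon=O(m^2p^{-1/4}+p^{-1}+mp^{-\eta/2})=o(1)$. Therefore

$$
E\{e^{\mathrm i\theta^{\mathrm T}T}1(T_\infty\le x)\}-\exp(-\theta^{\mathrm T}\mathcal R_n\theta/2)\,G(x)\to0. \tag{A7}
$$

Setting $\theta=0$ proves (ii).

Every subsequence has a further subsequence along which $\mathcal R_n$ converges to a correlation matrix $\mathcal R$. Along it, (A7), (ii) and Lévy's continuity theorem show that the conditional law of $T$ given $T_\infty\le x$ converges weakly to $\Phi_{\mathcal R}$. This distribution function is continuous, because its marginals are standard normal. Thus $\operatorname{pr}(T\le y,T_\infty\le x)\to\Phi_{\mathcal R}(y)G(x)$ for all $x$ and $y$. Convergence to a continuous distribution function is uniform, and for the same reason $\Phi_{\mathcal R_n}\to\Phi_{\mathcal R}$ uniformly. This proves (2). Letting $x\to\infty$ in (2) gives the first assertion of (i), and (iii) follows.

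Finally, let $s+t$ be odd. Use Proposition 3(d) when $|j-l|\le m$, and (A1) with Proposition 3(a) otherwise. This gives

$$
\rho_{st}=\sum_{j,l}b_{sj}b_{tl}\operatorname{cov}(Z_j^s,Z_l^t)=O\{mn^{-1/2}+p\,\alpha(m)^{1/2}\}=o(1),
$$

since $m=O(\log p)=o(n^{1/3})$. $\square$
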